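# Sharp last-iterate rates for the nested primal–dual iterated Tikhonov method with Lipschitz regularizers and no extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nested primal–dual iterated Tikhonov method approximates each variable metric proximal–gradient step by $k$ warm-started inner iterations. Its performance depends strongly on a Tikhonov parameter $\nu$, but its convergence theory does not say how to choose $\nu$ or $k$. We answer this question in the worst-case sense, for Lipschitz regularizers such as Total Variation and in the absence of extrapolation. Let $R$ bound the initial distance to a solution and $\Lambda$ the diameter of the normalized dual domain. For a stationary parameter, truncating the inner loop adds a term of order $\Lambda^2/(k\nu\sqrt N)$ to the usual $\mathcal O(1/N)$ bound on the objective error of the $N$-th iterate. Over a range of $\nu$ containing the optimal value, this is sharp up to absolute constants. Hence the best stationary parameter grows like $N^{1/4}$, and the leading term of the error is then of order $\Lambda R/(\sqrt k\,N^{3/4})$, whereas the standard last-iterate analysis gives order $N^{-1/2}$. An explicit increasing sequence of parameters attains the exponent $3/4$ at every iterate, and no monotone sequence chosen independently of $N$ does better.

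**Keywords** Primal–dual methods · Iterated Tikhonov · Last-iterate convergence · Worst-case complexity

## 1 Introduction

This paper concerns the problem

$$\operatorname*{argmin}_{u\in\mathbb R^d}\ F(u)\equiv f(u)+h(Wu),\tag{1}$$

with $f$ convex and smooth, $h$ convex and Lipschitz continuous, and $W\in\mathbb R^{d'\times d}$. The model case is image deblurring, where $f(u)=\frac12\|Au-b\|^2$ and $h\circ W$ is a multiple of the Total Variation.

The proximal operator of $h\circ W$ rarely has a closed form. Nested primal–dual methods [1–4] replace it by a prefixed number $k$ of dual iterations, started from the output of the previous inner loop. Aleotti, Bonettini, Donatelli, Prato and Rebegoldi [1] equip this scheme with the Iterated Tikhonov metric

$$P_n=A^TA+\nu_nI,\qquad \nu_n>0.$$

They prove convergence when $\{\nu_n\}$ is constant, or monotone with a finite positive limit.

Their theorem treats all these sequences alike, but their experiments do not. A small stationary parameter causes instability and a large one slows the method down [1, Fig. 2]. The value $k=1$ is adopted on empirical grounds. We therefore ask how the error of the iterate returned by the method depends on $\nu_n$ and $k$, and whether the choice of $\nu_n$ can change the *order* of convergence.

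**Contribution.** We study the method without extrapolation, normalized so that $\|W\|\le1$. We allow $A^TA$ to be replaced by any matrix $H$ bounding the curvature of $f$. Let $\hat u$ be a solution, and let $\mathcal E_N$ be the worst value of $F(u_N)-F(\hat u)$ over all instances, of any dimension, such that

$$\|u_0-\hat u\|\le R,\qquad \|u_0-\hat u\|_H\le B,\qquad \operatorname{diam}(\operatorname{dom}h^*)\le\Lambda .$$

Writing $\asymp$ for equality up to absolute constants, we prove the following.

(i) If $\nu_n\equiv\nu$ and $\Lambda/(\sqrt kR)\le\nu\le N\Lambda/R$, then

$$\mathcal E_N\asymp\frac{B^2+\nu R^2}{N}+\frac{\Lambda^2}{k\nu\sqrt N}.\tag{2}$$

(ii) The infimum over all stationary parameters is

$$\inf_{\nu>0}\mathcal E_N\asymp\frac{B^2}{N}+\frac{\Lambda R}{\sqrt k\,N^{3/4}},\qquad\text{attained in order at}\quad\nu^\star=\frac{\Lambda N^{1/4}}{\sqrt k\,R}.\tag{3}$$

(iii) Doubling $\nu_n$ whenever $n+1$ reaches a power of $16$ gives $\mathcal E_N=\mathcal O(N^{-3/4})$ for all $N$, and the primal iterates converge. No monotone sequence independent of $N$ gives $o(N^{-3/4})$. The sequences considered in [1] cannot improve on $N^{-1/2}$.

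The point of (2) is that the slow term contains neither $R$ nor $B$. The error that decays like $N^{-1/2}$ comes from primal–dual oscillations. Their amplitude is limited by the dual domain, however far the starting point is from a solution.

**Related work.** For nested methods, Chen and Loris [2] prove convergence, and a linear rate when $f$ is strongly convex and $W$ is surjective. An $\mathcal O(1/N)$ rate for ergodic means of the outer iterates is given in [3]. We are not aware of a last-iterate rate for these methods when $k>1$ and the problem is merely convex.

When $k=1$ and $H$ is a multiple of the identity, the method is that of Loris and Verhoeven [5]. For splitting schemes of this kind, Davis and Yin [6] and Davis [7] prove nonergodic $o(N^{-1/2})$ rates. The exponent is known to be sharp for Douglas–Rachford splitting [6] and for the extragradient method [8] with fixed steplengths. The standard argument multiplies the fixed-point residual by the distance to a solution. In our notation it gives at best the order $(\nu R^2+\Lambda^2/\nu)/\sqrt N$, which exceeds $\Lambda R/\sqrt N$ for every $\nu$. To our knowledge, (2) and (3) are new already for $k=1$.

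Faster last-iterate rates are available for other algorithms or under other assumptions. Tran-Dinh and Zhu [9] and Valkonen [10] obtain $\mathcal O(1/N)$ by adding momentum and correction terms. Liu and Hu [11] give sharp bounds for Douglas–Rachford splitting with a smooth term and exact proximal steps. Li and Wang [12] use inner loops of increasing accuracy under quadratic growth.

We borrow several tools. Lemma 1 collects proximal point estimates in the spirit of [13, 14], and Lemma 3 is a form of [1, Lemma 10]. Lemma 6 adapts the moving comparison points that Zamani and Glineur [15] use for subgradient methods. Slowly rotating bilinear examples appear in [8], and nondecreasing Iterated Tikhonov parameters in [16]. The main new ingredient is the residual estimate of Lemma 5, which is uniform in $k$.

**Paper organization.** Section 2 gives the assumptions and the estimates for the inner loop. Section 3 proves the upper bounds. Section 4 proves the lower bounds and derives the parameter choices. Section 5 lists limitations and open questions.

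## 2 Preliminaries

For a symmetric positive semidefinite matrix $P$ we write $\langle x,y\rangle_P=\langle x,Py\rangle$ and $\|x\|_P^2=\langle x,x\rangle_P$. The symbol $\preceq$ denotes the Loewner order, and $h^*$ the convex conjugate of $h$. The letter $C$ stands for an absolute constant, whose value may change from line to line.

### 2.1 Problem formulation

**Assumption 1**

(i) $f$ is convex and differentiable, and there is a symmetric matrix $H\succeq0$ such that
$$f(u')\le f(u)+\langle\nabla f(u),u'-u\rangle+\tfrac12\|u'-u\|_H^2,\qquad\forall u,u'\in\mathbb R^d.$$

(ii) $h:\mathbb R^{d'}\to\mathbb R$ is convex, and $\operatorname{dom}h^*$ has diameter at most $\Lambda$, where $\Lambda>0$.

(iii) $\|W\|\le1$.

(iv) Problem (1) has a solution $\hat u$. We set $F^*=F(\hat u)$.

For least squares, (i) holds with $H=A^TA$. The set $\operatorname{dom}h^*$ is bounded exactly when $h$ is Lipschitz continuous, and (iii) is obtained by rescaling $W$ and $h$. For $\lambda\,TV$ on an image with $d$ pixels, one can take $W=\nabla/\sqrt8$ and $\Lambda=4\lambda\sqrt{2d}$.

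Let $\mathcal L(u,v)=f(u)+\langle Wu,v\rangle-h^*(v)$, so that $F(u)=\sup_v\mathcal L(u,v)$. Since $h$ is finite, every solution $\hat u$ is part of a saddle point $\hat z=(\hat u,\hat v)$:

$$\mathcal L(\hat u,v)\le F^*\le\mathcal L(u,\hat v),\qquad\forall u,v.\tag{4}$$

### 2.2 Finitely many proximal point iterations

The inner loop will turn out to be a proximal point method on a dual function. We need the following estimates for it.

**Lemma 1** *Let $T\succ0$ and $G\succeq0$, and let $\psi-\frac12\|\cdot\|_G^2$ be proper and convex. Suppose that $v^0\in\operatorname{dom}\psi$ and $T(v^{i-1}-v^i)\in\partial\psi(v^i)$ for $i=1,\dots,k$. Set $s=\|v^k-v^0\|_T/\sqrt k$. Then:*

*(i) $\psi(v^0)-\psi(v^k)\ge s^2$;*

*(ii) $\|v^i-v^k\|_T\le\sqrt k\,s$ for $0\le i\le k$;*

*(iii) $\psi(v^k)-\psi(q)\le s\|q-v^k\|_T/\sqrt k$ for all $q$;*

*(iv) $\|v^i-v^k\|_G\le2\sqrt t\,s$ whenever $0<t\le\frac14$ and $0\le k-i<tk$.*

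**Proof** Put $d^i=v^i-v^{i-1}$. For all $q$ we have

$$\psi(q)\ge\psi(v^i)-\langle d^i,q-v^i\rangle_T+\tfrac12\|q-v^i\|_G^2.\tag{5}$$

The choice $q=v^{i-1}$ gives $\psi(v^{i-1})-\psi(v^i)\ge\|d^i\|_T^2$. Summing over $i$ and using the Cauchy–Schwarz inequality proves (i). The choice $q=v^k$ gives

$$\|v^{i-1}-v^k\|_T^2-\|v^i-v^k\|_T^2\ge\|d^i\|_T^2+2\big(\psi(v^i)-\psi(v^k)\big)\ge\|d^i\|_T^2+2\sum_{l>i}\|d^l\|_T^2 .$$

This proves (ii). Summed over $i$, it also yields $\sum_{l=1}^k(2l-1)\|d^l\|_T^2\le ks^2$.

Monotonicity of $\partial\psi$ implies $\|d^{i+1}\|_T\le\|d^i\|_T$. Hence $i^2\|d^i\|_T^2\le ks^2$, and (iii) follows from (5) with $i=k$. Finally, (5) with $q=v^k$ and the inequality $\psi(v^k)\le\psi(v^i)$ give, under the hypotheses of (iv),

$$\|v^k-v^i\|_G^2\le2(k-i)\|d^i\|_T^2\le\frac{2k(k-i)}{i^2}s^2\le\frac{2t}{(1-t)^2}s^2\le4ts^2.\qquad\square$$

## 3 The last iterate of the nested method

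### 3.1 The method

**Algorithm 1** Nested primal–dual iterated Tikhonov method without extrapolation

Choose $k\ge1$, $\epsilon\in[\frac12,1)$, $u_0\in\mathbb R^d$, $v_0\in\operatorname{dom}h^*$ and a positive sequence $\{\nu_n\}$.

FOR $n=0,1,\dots$

1. Set $P_n=H+\nu_nI$, $\ a_n=u_n-\epsilon P_n^{-1}\nabla f(u_n)$ and $v_n^0=v_n$.
2. With $u_n^i=a_n-\epsilon P_n^{-1}W^Tv_n^i$, compute
$$v_n^{i+1}=\operatorname{prox}_{\nu_nh^*}(v_n^i+\nu_nWu_n^i),\qquad i=0,\dots,k-1.$$
3. Set $u_{n+1}=\frac1k\sum_{i=1}^ku_n^i$ and $v_{n+1}=v_n^k$.

This is [1, Algorithm 1] with $k_{\max}=k$, $\gamma_n=0$, $L_n=1$, and the dual steplength $\beta_n=\epsilon\nu_n$ of [1, Sect. 4.1], where $\epsilon=0.99$. By Assumption 1(i), the value $L_n=1$ always passes the backtracking test.

We introduce the matrices

$$M_n=\frac{P_n}{\epsilon},\qquad G_n=WM_n^{-1}W^T,\qquad T_n=\frac I{\nu_n}-G_n,\qquad Q_n=\operatorname{diag}\Big(M_n,\frac{T_n}k\Big).$$

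We also set $z_n=(u_n,v_n)$ and

$$y_{n+1}=\frac1k\sum_{i=1}^kv_n^i,\qquad \ell_{n+1}=\mathcal L(u_{n+1},y_{n+1}),$$

$$r_{n+1}=\|z_{n+1}-z_n\|_{Q_n},\qquad s_{n+1}=\frac{\|v_{n+1}-v_n\|_{T_n}}{\sqrt k}.$$

Thus $r_n$ is the residual, and $s_n\le r_n$ is its dual part. Steps 2 and 3 give, for $1\le i\le k$,

$$u_{n+1}=a_n-M_n^{-1}W^Ty_{n+1},\qquad Wu_n^i=Wu_{n+1}-G_n(v_n^i-y_{n+1}),\tag{6}$$

$$Wu_n^i-T_n(v_n^i-v_n^{i-1})\in\partial h^*(v_n^i).\tag{7}$$

**Lemma 2** *We have $(1-\epsilon)I\preceq\nu_nT_n\preceq I$. If $\nu_{n-1}\le\nu_n$, then $T_n\preceq T_{n-1}$ and $Q_n/\nu_n\preceq Q_{n-1}/\nu_{n-1}$. If in addition $\nu_n\le2\nu_{n-1}$, then $Q_{n-1}\preceq4Q_n$.*

**Proof** Regard $M$ and $T$ as functions of $\nu$. Clearly $M$ is nondecreasing and $M/\nu$ is nonincreasing. Moreover,

$$\nu T=I-\epsilon W\big[\nu(H+\nu I)^{-1}\big]W^T,\qquad \nu^2T=\nu(I-\epsilon WW^T)+\epsilon W\big[\nu H(H+\nu I)^{-1}\big]W^T.$$

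Both bracketed matrices are nondecreasing in $\nu$, and the first lies between $0$ and $I$. Hence $\nu T$ is nonincreasing and $\nu^2T$ is nondecreasing, and all the claims follow. $\square$

By (7), Lemma 1 applies to the $n$-th inner loop with $T=T_n$, $G=G_n$, $s=s_{n+1}$ and

$$\psi_n(v)=h^*(v)+\tfrac12\|v\|_{G_n}^2-\langle Wa_n,v\rangle .$$

In particular, Lemma 1(ii) gives

$$\|y_{n+1}-v_{n+1}\|_{T_n}\le\sqrt k\,s_{n+1}.\tag{8}$$

### 3.2 Convergence analysis

Throughout this subsection, Assumption 1 holds and $\{\nu_n\}$ is nondecreasing. We define

$$D_n^2=\frac{\nu_n}{\nu_0}\|z_0-\hat z\|_{Q_0}^2,\qquad \eta_n^2=\frac{\Lambda^2}{k\nu_n}.$$

By Lemma 2, $\eta_n$ bounds the diameter of $\operatorname{dom}h^*$ in the norm induced by $T_n/k$.

**Lemma 3** *For all $n\ge0$, $p\in\mathbb R^d$ and $q\in\operatorname{dom}h^*$,*

$$\ell_{n+1}-\mathcal L(p,y_{n+1})\le\tfrac12\big(\|u_n-p\|_{M_n}^2-\|u_{n+1}-p\|_{M_n}^2\big),\tag{9}$$

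$$\mathcal L(u_{n+1},q)-\ell_{n+1}\le\tfrac1{2k}\big(\|v_n-q\|_{T_n}^2-\|v_{n+1}-q\|_{T_n}^2\big).\tag{10}$$

*Moreover, the sequence $\|z_n-\hat z\|_{Q_n}^2/\nu_n$ is nonincreasing, and*

$$r_{n+1}\le2D_n,\qquad \ell_{n+1}-F^*\le D_nr_{n+1},\qquad F(u_{n+1})-\ell_{n+1}\le\eta_nr_{n+1}.\tag{11}$$

**Proof** Since $H\preceq M_n$, Assumption 1(i) gives

$$f(u_{n+1})-f(p)\le\langle\nabla f(u_n),u_{n+1}-p\rangle+\tfrac12\|u_{n+1}-u_n\|_{M_n}^2 .$$

Add $\langle W(u_{n+1}-p),y_{n+1}\rangle$ to both sides and use $\nabla f(u_n)+W^Ty_{n+1}=M_n(u_n-u_{n+1})$. This proves (9).

From (7) we obtain

$$\langle Wu_n^i,q-v_n^i\rangle+h^*(v_n^i)-h^*(q)\le\tfrac12\big(\|v_n^{i-1}-q\|_{T_n}^2-\|v_n^i-q\|_{T_n}^2\big).$$

By (6), the mean over $i$ of the scalar product equals $\langle Wu_{n+1},q-y_{n+1}\rangle+\frac1k\sum_i\|v_n^i-y_{n+1}\|_{G_n}^2$. Averaging and using the convexity of $h^*$ proves (10).

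Adding (9) and (10) at $(p,q)=\hat z$ and using (4), we find $\|z_{n+1}-\hat z\|_{Q_n}\le\|z_n-\hat z\|_{Q_n}$. With Lemma 2, this proves the monotonicity claim and shows that both norms are at most $D_n$. The first bound in (11) follows. For the other two, factor the differences of squares in (9) with $p=\hat u$, and in (10), and take the supremum over $q$. $\square$

The next lemma compares two consecutive outer iterations.

**Lemma 4** *Let $n\ge1$ and $\nu_n\le2\nu_{n-1}$. Then:*

*(i) $r_{n+1}^2\le2(\ell_n-\ell_{n+1})+5(s_n^2+s_{n+1}^2)$;*

*(ii) $r_{n+1}\le11\,r_n$;*

*(iii) if $\nu_n=\nu_{n-1}$, then $\|a_n-a_{n-1}\|_{M_n}\le r_n$ and*

$$r_{n+1}^2+e_n^2\le r_n^2,\qquad\text{where}\quad e_n^2=\frac1k\sum_{i=1}^k\|v_n^i-v_{n-1}^i\|_{G_n}^2 .$$

**Proof** (i) By (8) and Lemma 2, $\|y_{n+1}-v_n\|_{T_{n-1}}\le4\sqrt k\,s_{n+1}$. Apply (9) with $p=u_n$, and then (10) at iteration $n-1$ with $q=y_{n+1}$:

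$$\tfrac12(r_{n+1}^2-s_{n+1}^2)\le\mathcal L(u_n,y_{n+1})-\ell_{n+1}\le\ell_n-\ell_{n+1}+\tfrac12s_n^2+4s_ns_{n+1}.$$

The claim follows from $2s_ns_{n+1}\le s_n^2+s_{n+1}^2$.

(ii) Let $\tilde z_n=(u_n,y_n)$. Add (9) and (10) at iteration $n$ with $(p,q)=\tilde z_n$, and at iteration $n-1$ with $(p,q)=\tilde z_{n+1}$. The values of $\mathcal L$ cancel, leaving

$$0\le-\tfrac12r_{n+1}^2+\langle z_{n+1}-z_n,\tilde z_n-z_n\rangle_{Q_n}+\tfrac12r_n^2+\langle z_n-z_{n-1},\tilde z_{n+1}-z_n\rangle_{Q_{n-1}}.$$

By (8) and Lemma 2, $\|\tilde z_n-z_n\|_{Q_n}\le r_n$ and $\|\tilde z_{n+1}-z_n\|_{Q_{n-1}}\le4r_{n+1}$. Hence $r_{n+1}^2\le10r_nr_{n+1}+r_n^2$, which implies (ii).

(iii) We omit the subscripts of the matrices and put

$$\delta u=u_{n+1}-u_n,\qquad\delta y=y_{n+1}-y_n,\qquad\delta v^i=v_n^i-v_{n-1}^i.$$

The map $I-M^{-1}\nabla f$ is nonexpansive in the norm $\|\cdot\|_M$, because Assumption 1(i) makes $M^{-1}\nabla f$ firmly nonexpansive in that norm [17, Theorem 18.15]. Together with (6), this gives

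$$\|u_n-u_{n-1}\|_M^2\ge\|a_n-a_{n-1}\|_M^2=\|\delta u\|_M^2+2\langle W\delta u,\delta y\rangle+\|\delta y\|_G^2 .$$

Monotonicity of $\partial h^*$ in (7) yields $\langle\delta v^i-\delta v^{i-1},\delta v^i\rangle_T\le\langle W(u_n^i-u_{n-1}^i),\delta v^i\rangle$. Averaging over $i$ and using (6), we get

$$s_{n+1}^2-s_n^2\le2\langle W\delta u,\delta y\rangle-\frac2k\sum_{i=1}^k\|\delta v^i-\delta y\|_G^2 .$$

Combine the last two displays and note that $e_n^2=\|\delta y\|_G^2+\frac1k\sum_i\|\delta v^i-\delta y\|_G^2$. $\square$

The usual bound for the residual of an averaged fixed-point iteration has order $D/\sqrt m$, where $D$ is the initial distance. The following lemma shows that here $D$ enters only at order $1/m$.

**Lemma 5** *Suppose that $\nu_n$ is constant for $n_0\le n<n_1$, and set $D=D_{n_0}$, $\eta=\eta_{n_0}$. Then*

$$r_{n_0+m}\le C\Big(\frac Dm+\frac\eta{\sqrt m}\Big),\qquad1\le m\le n_1-n_0 .$$

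**Proof** Shift the indices so that $n_0=0$, omit the subscripts of the matrices, and put $g(m)=D/m+\eta/\sqrt m$. By Lemma 4(iii), $r_1\ge\dots\ge r_{n_1}$. We claim that

$$r_{2m}\le\tfrac13r_m+Cg(m)\qquad\text{whenever }2\le2m\le n_1.\tag{12}$$

Since $g(m)\le2g(2m)$ and $r_1\le2g(1)$, (12) bounds $r_m/g(m)$ by an absolute constant when $m$ is a power of two. The lemma then follows by monotonicity.

Fix $t=10^{-6}$. If $m<t^{-2}$, then (12) holds because $r_{2m}\le2D$. So let $m\ge t^{-2}$, and set

$$r=r_m,\qquad K=\lfloor t\sqrt m\rfloor\ge\tfrac12t\sqrt m,\qquad J=K\lfloor m/K\rfloor\in[m/2,m].$$

*Step 1: motion of the dual iterates in the seminorm $\|\cdot\|_G$.* Let $m\le n\le n'\le2m$. At least $tk$ indices $i\in\{1,\dots,k\}$ satisfy $k-i<tk$. For each of them, Lemma 1(iv) applied to the loops $n-1$ and $n'-1$ gives

$$\|v_{n'}-v_n\|_G\le4\sqrt t\,r+\sum_{j=n}^{n'-1}\|v_j^i-v_{j-1}^i\|_G .$$

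Averaging over these indices and using the Cauchy–Schwarz inequality, we obtain

$$\|v_{n'}-v_n\|_G\le4\sqrt t\,r+\frac1{\sqrt t}\sum_{j=n}^{n'-1}e_j.\tag{13}$$

*Step 2: the dual residual on a block.* Let $m\le l\le2m-K$ and $q=v_{l+K}$. Put $\Delta_n=\psi_{n-1}(v_n)-\psi_{n-1}(q)$. Then $\Delta_{l+K}=0$, and $\Delta_l\le\eta r$ by Lemma 1(iii). Since $\psi_n-\psi_{n-1}=-\langle W(a_n-a_{n-1}),\cdot\rangle$, Lemma 1(i) and Lemma 4(iii) give, for $l\le n<l+K$,

$$s_{n+1}^2\le\Delta_n-\Delta_{n+1}+\langle W(a_n-a_{n-1}),q-v_n\rangle\le\Delta_n-\Delta_{n+1}+r\|q-v_n\|_G .$$

Summing and applying (13), we get

$$\sum_{n=l}^{l+K-1}s_{n+1}^2\le\eta r+4\sqrt t\,Kr^2+\frac{Kr}{\sqrt t}\sum_{j=l}^{l+K-1}e_j .$$

Now add the $J/K$ blocks $l=m,m+K,\dots,m+J-K$. By Lemma 4(iii), $\sum_{j=m}^{m+J-1}e_j\le\sqrt J\,r$. Since $K\le t\sqrt{2J}$, it follows that

$$\frac1J\sum_{n=m}^{m+J-1}s_{n+1}^2\le\frac{\eta r}K+6\sqrt t\,r^2.\tag{14}$$

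*Step 3: the full residual.* By (11), $\ell_m-\ell_{m+J}\le(D+\eta)r$. Average Lemma 4(i) over $m\le n<m+J$ and use (14):

$$r_{2m}^2\le\frac{2(D+\eta)r}J+\frac{10\eta r}K+\Big(\frac5J+60\sqrt t\Big)r^2\le\frac{r^2}9+Cr\,g(m).$$

The right-hand side is at most $\big(\frac r3+\frac32Cg(m)\big)^2$, which proves (12). $\square$

We also need to know that one of the last few values $\ell_j$ is small.

**Lemma 6** *Let $m\ge0$, $1\le K\le N-m$ and $\nu_{N-1}\le2\nu_m$. Then*

$$\min_{N-K<j\le N}\ell_j-F^*\le\frac{\nu_{N-1}}{\nu_m}\,\frac{\|u_m-\hat u\|_{M_m}^2}{2(N-m)}+\frac{3\eta_{N-1}^2}K .$$

**Proof** See Appendix A. $\square$

We can now state the main result.

**Theorem 1** *Suppose that Assumption 1 holds, and let $\{u_n\}$ be generated by Algorithm 1. There is an absolute constant $C$ for which the following statements hold.*

*(i) If $\nu_n\equiv\nu$, then for all $N\ge1$,*

$$F(u_N)-F^*\le\Big(1+\frac C{\sqrt N}\Big)\frac{\|u_0-\hat u\|_{P_0}^2}{2\epsilon N}+\frac{C\Lambda^2}{k\nu\sqrt N}.$$

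*(ii) If $\nu_n=\nu_0\,2^{\lfloor\log_{16}(n+1)\rfloor}$, then for all $N\ge1$,*

$$F(u_N)-F^*\le\frac C{N^{3/4}}\Big(\|u_0-\hat u\|_{P_0}^2+\frac{\Lambda^2}{k\nu_0}\Big).$$

*(iii) With the parameters in (ii), $\{u_n\}$ converges to a solution of (1).*

The idea of the proof is to avoid multiplying the final residual by the distance to the solution. Lemma 6 finds a small value $\ell_j$ among the last $\sqrt N$ iterations. From there on, $\ell_n$ can increase only by a multiple of the *squared* residual per iteration, and Lemma 5 controls the total increase.

**Proof** Take $m=0$ in case (i) and $m=\lfloor N/2\rfloor$ in case (ii). In both cases the list $\nu_m,\dots,\nu_{N-1}$ changes value at most once, and then by a factor $2$. Write $D=D_{N-1}$ and $\eta=\eta_{N-1}$. We first show that

$$F(u_N)-F^*\le\frac{\nu_{N-1}}{\nu_m}\,\frac{\|u_m-\hat u\|_{M_m}^2}{2(N-m)}+C\Big(\frac{D^2}{N^{3/2}}+\frac{\eta^2}{\sqrt N}\Big).\tag{15}$$

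For $N<36$ this follows from (11), which gives $F(u_N)-F^*\le2D(D+\eta)$.

Let $N\ge36$ and $K=\lceil\sqrt N\rceil\le N/4$. Among the iterations $m,\dots,N-K-1$ there are at least $N/8$ consecutive ones with the same parameter. Apply Lemma 5 to them. Then carry the bound forward by Lemma 4(iii), using Lemma 4(ii) at most once. We obtain

$$r_n\le\bar r:=C\Big(\frac DN+\frac\eta{\sqrt N}\Big),\qquad N-K\le n\le N .$$

Lemma 4(i) now gives $\ell_{n+1}-\ell_n\le5\bar r^2$ for $N-K\le n<N$. Hence, by (11),

$$F(u_N)\le\ell_N+\eta\bar r\le\min_{N-K<j\le N}\ell_j+6K\bar r^2+\frac{\eta^2}K,$$

and (15) follows from Lemma 6.

(i) Insert $m=0$ and $D^2\le\|u_0-\hat u\|_{M_0}^2+\eta^2$ in (15).

(ii) By Lemma 3, the first term on the right of (15) is at most $D^2/N$. Since $\frac12\nu_0N^{1/4}\le\nu_{N-1}\le\nu_0N^{1/4}$, we have

$$D^2\le N^{1/4}\Big(2\|u_0-\hat u\|_{P_0}^2+\frac{\Lambda^2}{k\nu_0}\Big),\qquad\eta^2\le\frac{2\Lambda^2}{k\nu_0N^{1/4}},$$

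and the claim follows.

(iii) For every saddle point $\hat z$, the sequence $\|z_n-\hat z\|_{Q_n}^2/\nu_n$ converges by Lemma 3. It dominates $\|u_n-\hat u\|^2/\epsilon$, so $\{u_n\}$ is bounded. Since $\nu_n\to\infty$, the difference of these two quantities tends to zero. Thus $\|u_n-\hat u\|$ converges for every solution $\hat u$. By (ii), every cluster point of $\{u_n\}$ is a solution, and taking $\hat u$ to be one of them concludes the proof. $\square$

**Remark 1** The quantity $\|u_0-\hat u\|_{P_0}^2/(2\epsilon N)$ is the classical bound for the proximal–gradient method with exact proximal steps. Theorem 1(i) recovers it with asymptotically the same constant. The second term is the price of stopping the inner loop after $k$ iterations.

## 4 Application to the choice of the parameters

Fix $R,\Lambda>0$, $B\ge0$, and the parameters $k$, $\epsilon$, $\{\nu_n\}$ of Algorithm 1. Let $\mathcal E_N$ be the supremum of $F(u_N)-F^*$ over all data $(f,H,h,W)$ satisfying Assumption 1, and all starting points with

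$$\|u_0-\hat u\|\le R,\qquad\|u_0-\hat u\|_H\le B,\qquad v_0\in\operatorname{dom}h^*.$$

### 4.1 Lower bounds

In this subsection $\{\nu_n\}$ is an arbitrary positive sequence. Define

$$\Sigma_N=\sum_{n=0}^{N-1}\frac1{\nu_n},\qquad\Pi_N=\nu_0\prod_{n=1}^{N-1}\max\Big\{1,\frac{\nu_n}{\nu_{n-1}}\Big\}=\nu_{N-1}\prod_{n=1}^{N-1}\max\Big\{1,\frac{\nu_{n-1}}{\nu_n}\Big\}.$$

**Theorem 2** *For all $N\ge1$:*

*(i) $\mathcal E_N\ge B^2/(16N)$;*

*(ii) $\mathcal E_N\ge\frac14\min\{\Lambda R,\ R^2/\Sigma_N\}$;*

*(iii) $\displaystyle\mathcal E_N\ge\frac{\Lambda\min\{\Lambda/\sqrt k,\ \nu_0R\}}{32\,\Pi_N\sqrt{kN}}$.*

**Proof** All the examples are scalar and have $\hat u=0$.

(i) Take $H=B^2/R^2$, $f(u)=Hu^2/(4N)$, $h=0$, $W=0$ and $u_0=R$. Then $u_{n+1}\ge(1-\frac1{2N})u_n$, so $u_N\ge R/2$.

In the other two examples we take $f=0$, $H=0$, $h=\frac\Lambda2|\cdot|$ and $W=w\in(0,1]$. The dual proximal operator is then the projection onto $[-\Lambda/2,\Lambda/2]$.

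(ii) Take $u_0=R$, $v_0=\Lambda/2$ and $w=\min\{1,R/(\Lambda\Sigma_N)\}$. As long as the primal iterates are positive, the dual ones equal $\Lambda/2$, and iteration $n$ decreases $u_n$ by $\epsilon w\Lambda/(2\nu_n)$. The first $N$ decrements sum to at most $R/2$. Hence $F(u_N)\ge\Lambda wR/4$.

(iii) Take $w=1/(2\sqrt{kN})$, and set

$$\sigma=\epsilon w^2,\qquad\mu=\frac1k\sum_{i=1}^k(1-\sigma)^i,\qquad\kappa=\sqrt{\frac k{\epsilon(1-\sigma)}},\qquad\varphi=\kappa\epsilon w .$$

Then $\mu\ge1-\frac1{4N}$, $\varphi^2\le\frac1{3N}$ and $\kappa\le2\sqrt k$.

Consider first the linear recursion obtained by omitting the projection. It satisfies $u_n^{i+1}=(1-\sigma)u_n^i$. In terms of $x=\kappa\nu_nu_n$ and $x^+=\kappa\nu_nu_{n+1}$, one outer iteration reads

$$x^+=\mu(x-\varphi v_n),\qquad v_{n+1}=v_n+\varphi x^+.\tag{16}$$

This map is invertible. We may therefore define $(u_0,v_0)$ by running the recursion backwards from

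$$u_N=\frac{\min\{\Lambda/\sqrt k,\ \nu_0R\}}{8\,\Pi_N},\qquad v_N=0 .$$

Introduce the norms $E_\pm(x,v)=(x^2\pm\varphi xv+v^2)^{1/2}$ and the number $c=(1-\varphi^2/4)^{-1/2}$. We have $|x|,|v|\le cE_\pm(x,v)$. Write $(\theta x,v)$ as $\theta(x,v)+(1-\theta)(0,v)$ if $\theta\le1$, and as $(x,v)+(\theta-1)(x,0)$ otherwise. The triangle inequality then gives

$$E_\pm(\theta x,v)\le c\max\{1,\theta\}E_\pm(x,v),\qquad\forall\theta>0.\tag{17}$$

From (16) and (17),

$$E_-(x,v_n)=E_+(x^+/\mu,v_n)\le\frac c\mu E_+(x^+,v_n)=\frac c\mu E_-(x^+,v_{n+1}).$$

We chain these inequalities, using (17) with $\theta=\nu_{n-1}/\nu_n$ between consecutive iterations. For $0\le n<N$ this yields

$$\max\{\kappa\nu_n|u_n|,\ |v_n|\}\le(c^2/\mu)^N\kappa\,\Pi_Nu_N\le2\kappa\,\Pi_Nu_N,$$

because $(\mu/c^2)^N\ge1-\frac14-\frac1{12}$. Consequently $|u_0|\le R$, and $|v_n|\le\Lambda/2$ for all $n\le N$.

Within one inner loop the numbers $u_n^i$ have the same sign, so every $v_n^i$ lies between $v_n$ and $v_{n+1}$. The projection therefore has no effect, and the orbit we have constructed is an orbit of Algorithm 1. Its final error $\Lambda wu_N/2$ is the claimed bound. $\square$

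**Remark 2** The examples in (ii) and (iii) are least-squares problems with $A=0$. These two bounds therefore also hold within the Iterated Tikhonov setting $H=A^TA$. They do not depend on overestimating $\|W\|$: appending a decoupled coordinate with $f=h=0$ and $W=1$ makes $\|W\|=1$ and changes nothing else.

### 4.2 Parameter choice

We begin with stationary parameters.

**Corollary 1** *Let $\nu_n\equiv\nu$. Then (2) holds for $\Lambda/(\sqrt kR)\le\nu\le N\Lambda/R$, and (3) holds for all $N,k\ge1$.*

**Proof** The upper bounds follow from Theorem 1(i), since $\|u_0-\hat u\|_{P_0}^2\le B^2+\nu R^2$. Here $\Sigma_N=N/\nu$ and $\Pi_N=\nu$, so Theorem 2 gives each of the three terms in (2).

For the lower bound in (3), the first term comes from Theorem 2(i). The second comes from Theorem 2(ii) if $\nu\ge\nu^\star$, and from Theorem 2(iii) if $\nu\le\nu^\star$. $\square$

**Remark 3** Summing (9) and (10) bounds the error of the ergodic mean by $C(B^2+\nu R^2+\Lambda^2/(k\nu))/N$. This suggests the choice $\nu=\Lambda/(\sqrt kR)$. By (2), the last iterate then has worst-case error of order $B^2/N+\Lambda R/\sqrt{kN}$. So the parameter suggested by the ergodic bound is too small for the last iterate, by a factor $N^{1/4}$.

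**Remark 4** Each inner iteration solves a linear system with $P_n$, so $S=kN$ is a natural measure of the total cost. In terms of $S$, (3) reads

$$\inf_{\nu>0}\mathcal E_N\asymp\frac{kB^2}S+\frac{k^{1/4}\Lambda R}{S^{3/4}} .$$

For this measure of cost and a tuned stationary parameter, the choice $k=1$ made in [1] is thus optimal up to an absolute constant.

We finally consider sequences that do not depend on the number of iterations.

**Corollary 2** *Fix $R,B,\Lambda,k,\epsilon$ and a positive sequence $\{\nu_n\}$.*

*(i) If $\nu_n\le(1+\zeta_{n-1})\nu_{n-1}$ with $\zeta_n\ge0$ summable, then $\liminf_{N}\sqrt N\,\mathcal E_N>0$. This covers every nonincreasing sequence and every bounded nondecreasing one.*

*(ii) If $\{\nu_n\}$ is monotone, then $\limsup_NN^{3/4}\mathcal E_N>0$.*

*(iii) For the monotone sequence of Theorem 1(ii), $\sup_NN^{3/4}\mathcal E_N<\infty$.*

**Proof** In case (i), $\Pi_N$ is bounded and Theorem 2(iii) applies.

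For (ii), we may assume by (i) that the sequence is nondecreasing, so that $\Pi_N=\nu_{N-1}$. Suppose that $N^{3/4}\mathcal E_N\to0$. Theorem 2(iii) then forces $\nu_n/n^{1/4}\to\infty$, whence $\Sigma_N=o(N^{3/4})$. Theorem 2(ii) now gives $N^{3/4}\mathcal E_N\to\infty$, a contradiction.

Item (iii) follows from Theorem 1(ii). $\square$

When $H$ is singular, the hypothesis of Corollary 2(i) is exactly the relaxed monotonicity condition on $P_n$ in [1, Assumption 2(ii)]. That condition guarantees convergence, but Algorithm 1 must violate it to have a worst-case order better than $N^{-1/2}$.

## 5 Conclusions and future work

For Lipschitz regularizers and without extrapolation, we have determined how the worst-case error of the nested primal–dual iterated Tikhonov method depends on the number of inner iterations and on a stationary Tikhonov parameter in a range containing the optimal one. The last iterate has order $N^{-3/4}$ for the best stationary parameter. The same order is optimal among monotone sequences chosen independently of $N$.

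These results have limitations. The absolute constant produced by the proof of Lemma 5 is very large, so (3) is a scaling law, and we have not tested it numerically as a tuning rule. The hard instances depend on $N$, and a given problem may converge much faster. The optimality statements do not cover nonmonotone sequences, or nonstationary sequences designed for a given $N$.

It would be useful to find the sharp constants, and to extend Theorem 1(ii) to smoothly increasing parameters such as $\nu_n=\nu_0(n+1)^{1/4}$. The effect on (2) of the extrapolation step used in [1] also remains to be determined.

## Appendix A Proof of Lemma 6

We may assume $F^*=0$. Put $\tau_n=1/\nu_n$ and $\rho=\sum_{n=N-K}^{N-1}\tau_n$.

*Weights.* We define positive weights $c_n$ and the tails $U_n=\sum_{j=n}^{N-1}\tau_jc_j$ backwards. Set $c_n=1$ for $N-K\le n\le N$. For $m\le n<N-K$, let $c_n$ be the positive root of $c_n(\tau_nc_n+U_{n+1})=\rho$.

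Then $c_nU_n=\rho$ for $n\le N-K$, and $\{c_n\}$ is nondecreasing. For $n<N-K$ we have

$$U_n^2-U_{n+1}^2\ge U_n\tau_nc_n=\rho\tau_n,\qquad\tau_nc_n^4=\frac{\rho^3(U_n-U_{n+1})}{U_n^3}.$$

Since $U_{N-K}=\rho$, summation gives

$$\frac{c_m^2}\rho=\frac\rho{U_m^2}\le\Big(\sum_{n=m}^{N-1}\tau_n\Big)^{-1},\qquad\sum_{n=m}^{N-1}\tau_nc_n^4\le\rho+\rho^3\int_\rho^\infty\frac{dU}{U^3}=\frac{3\rho}2.\tag{A1}$$

*Comparison points.* For $m\le n<N$, define the convex combinations

$$p_n=\frac1{c_n}\Big(c_m\hat u+\sum_{j=m+1}^n(c_j-c_{j-1})u_j\Big).$$

They satisfy $c_n(u_n-p_n)=c_{n-1}(u_n-p_{n-1})$. Multiply (9), with $p=p_n$, by $\tau_nc_n^2$, and use $\mathcal L(p_n,\cdot)\le F(p_n)$. The matrices $\tau_nM_n$ are nonincreasing by Lemma 2, so the right-hand sides telescope:

$$\sum_{n=m}^{N-1}\tau_nc_n^2\big(\ell_{n+1}-F(p_n)\big)\le\tfrac12c_m^2\tau_m\|u_m-\hat u\|_{M_m}^2.\tag{A2}$$

*Bound on $F(p_n)$.* Fix $q\in\operatorname{dom}h^*$ and let $\xi_j=\tau_j\|v_j-q\|_{T_j}^2$, which lies in $[0,\tau_m^2\Lambda^2]$ for $j\ge m$. For $j>N-K$ we have $c_j=c_{j-1}$. For $m<j\le N-K$,

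$$c_j-c_{j-1}=\rho\,\frac{U_{j-1}-U_j}{U_{j-1}U_j}=\tau_{j-1}\omega_j,\qquad\text{where}\quad\omega_j=\frac{c_{j-1}^2c_j}\rho .$$

For these $j$, inequality (10) and the monotonicity of the matrices $\tau_jT_j$ give

$$(c_j-c_{j-1})\big(\mathcal L(u_j,q)-\ell_j\big)\le\frac{\omega_j}{2k}(\xi_{j-1}-\xi_j).$$

The numbers $\omega_j$ are nondecreasing, and $\omega_j\le c_n^3/\rho$ for $j\le n$. By summation by parts, the sum of the right-hand sides over $m<j\le\min\{n,N-K\}$ is at most $c_n^3\tau_m^2\Lambda^2/(2k\rho)$.

Now use the convexity of $\mathcal L(\cdot,q)$ and the inequality $\mathcal L(\hat u,q)\le0$, and take the supremum over $q$. This gives

$$c_nF(p_n)\le\sum_{j=m+1}^n(c_j-c_{j-1})\ell_j+\frac{c_n^3\tau_m^2\Lambda^2}{2k\rho}.\tag{A3}$$

*Conclusion.* Insert (A3) in (A2). For $m<j\le N$, the total coefficient of $\ell_j$ is

$$\tau_{j-1}c_{j-1}^2-(c_j-c_{j-1})U_j=c_{j-1}U_{j-1}-c_jU_j .$$

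It vanishes for $j\le N-K$ and equals $\tau_{j-1}$ otherwise. Dividing by $\rho$ and using (A1), we obtain

$$\min_{N-K<j\le N}\ell_j\le\frac1\rho\sum_{j=N-K+1}^N\tau_{j-1}\ell_j\le\frac{\tau_m\|u_m-\hat u\|_{M_m}^2}{2\sum_{n=m}^{N-1}\tau_n}+\frac{3\tau_m^2\Lambda^2}{4k\rho}.$$

The lemma follows from $\tau_n\ge\tau_{N-1}$, $\rho\ge K\tau_{N-1}$ and $\tau_m\le2\tau_{N-1}$. $\square$
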